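# Faithfulness of Cross-Layer Transcoders: A Sharp Threshold for False Shortcuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when the optimum of the cross-layer transcoder (CLT) objective reproduces the circuits that a network actually uses. We answer the question for networks made of many independent, rarely active, multi-step circuits, with learned encoders and overcomplete dictionaries. The answer depends on a "shortcut score" $\psi$ attached to each step. If all scores are below one, every near-optimal CLT recovers the true features and their layers. If a positive fraction exceed one, every near-optimal CLT writes outputs that the network never produces and then cancels them. For a chain of steps, failure begins once each step follows the last with probability above $1/2$. The threshold is exact for the linear penalty, and exact up to an exponentially small window for the tanh penalty. Penalizing each target layer separately removes the failure.

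## I. Introduction

Explaining a neural network requires identifying the intermediate quantities it computes and how they depend on one another. We call these quantities features, and a set of dependent features a circuit. For example, a language model may recognize a city, retrieve its state, and then retrieve that state's capital. An explanation that omits the middle step can predict the output and still misdescribe the computation.

A widely used tool for finding circuits is the cross-layer transcoder [1]. Let $x^\ell$ be the residual stream entering the multilayer perceptron (MLP) of layer $\ell=1,\dots,L$. Let $y^\ell\in\mathbb R^D$ be that MLP's output, and write $Y=(y^1,\dots,y^L)$. A CLT with $M$ features forms the approximation

$$
\hat Y=\sum_{i=1}^M a_i d_i . \tag{1}
$$

Feature $i$ reads one layer $\ell_i$ through an encoder $a_i=a_i(x^{\ell_i})\ge0$. Its decoder $d_i=(d_i^1,\dots,d_i^L)$ is a unit vector with $d_i^\ell=0$ for $\ell<\ell_i$. Training minimizes reconstruction error plus a sparsity penalty.

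Because a feature may write to all later layers, CLTs give sparser explanations than per-layer transcoders [1], [2]. Whether these explanations use the network's own mechanism was raised as an unresolved concern in [1]. Experiments show that CLTs can replace multi-step circuits with shallow ones [3]. To our knowledge, no earlier result determines when the optimum of the objective does so.

Our main contribution is a characterization of the global optimum for a class of networks whose circuits are known. Section III defines the shortcut score and shows that it separates recovery from failure. The proof reduces the nonconvex problem over all encoders and decoders to one forecasting problem per circuit.

The analysis also covers a modified penalty, introduced in Section II, which raises the threshold. Section IV shows that under the usual penalty, the sparsity of the best CLT counts forecasting mistakes. Section V gives examples, including one in which a nearly optimal CLT reverses the sign of a causal effect.

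## II. Circuit Inference with Sparse Dictionaries

This section defines the objective and the network model, and reviews related results.

### A. Transcoder Objectives

Let $\theta$ denote the encoders and decoders. We study

$$
J(\theta)=\frac1\lambda\,\mathbb E\|Y-\hat Y\|^2+\mathrm{Pen}(\theta),\qquad \mathrm{Pen}(\theta)=\mathbb E\sum_i\varphi(a_id_i), \tag{2}
$$

where

$$
\varphi(z)=(1-\eta)\,\rho(\|z\|)+\eta\sum_\ell\rho(\|z^\ell\|),\qquad 0\le\eta\le1 . \tag{3}
$$

The function $\rho$ is either *linear*, $\rho(r)=r$, or *saturating*, $\rho(r)=\tanh(\kappa r)$. The saturating case with $\eta=0$ is the sparsity penalty of [1]. The linear case is a group Lasso penalty when $\eta=0$ and the crosscoder penalty of [4] when $\eta=1$.

Encoders come from any class of nonnegative functions closed under nonnegative scaling, such as ReLU or JumpReLU units. In the saturating case we also require $a_i\le B$ for a fixed $B\ge2\sqrt L$.

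### B. The Sparse Circuit Model

The network contains $N$ independent circuits, which may all differ. Circuit $c$ has steps at layers $\ell_{c,1}<\dots<\ell_{c,m_c}$ and writes through an isometry $U_c:\mathbb R^k\to\mathbb R^D$. Its possible histories form a finite forest of *states*. A state $s$ of depth $j$ is located at layer $\ell(s)=\ell_{c,j}$, and we write $U_s=U_c$.

A state is either *live*, with output $v_s\ne0$, or *halted*, with $v_s=0$. Roots have depth one and are live. Halted states are leaves. A live state of depth less than $m_c$ is called *inner*. It has one halted child and any number of live children.

Circuit $c$ is switched on with probability $p_c\le p$. It then draws a root and descends to a leaf. From an inner state $s$ it moves to live child $t$ with probability $\pi_t$, and halts with probability $h_s=1-\sum_t\pi_t$. States of probability zero are deleted. With $f_s$ the indicator that $s$ is visited, the MLP outputs are

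$$
y^\ell=\sum_{s:\,\ell(s)=\ell}f_s\,U_sv_s . \tag{4}
$$

Put $P_s=\mathbb Ef_s$, and let $K=\sum_cp_c$ be the mean number of circuits that are on.

The *true transcoder* $\theta^*$ has one feature per live state, which writes $f_sU_sv_s$ to its own layer only. It reconstructs $Y$ exactly, and its objective is $J^*=\sum_sP_s\rho(\|v_s\|)$. Section V realizes (4) as a ReLU network whose neurons are these features.

### C. Existing Identifiability Results

Dictionary learning theory gives conditions under which a true dictionary is a local minimum [5] or the sparsest square factorization [6]. These results do not restrict which layers a feature may read or write. Work on interpretability has identified feature absorption [7], unfaithful transcoders in toy models [8], and spurious minima of sparse dictionary objectives [9]. The closest work is [3], which identifies the incentive to collapse circuits and demonstrates it experimentally. Our results concern all near-global optima and apply on both sides of a threshold.

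For a fixed design, the Lasso and group Lasso are governed by irrepresentable conditions [10], [11]. Bolstad, Van Veen and Nowak [12] use such a score for causal networks, and show that a group penalty can replace indirect paths with a direct link. Our score for the linear penalty comes from the same subgradient calculation. Here it takes the form of the optimality condition for a geometric median [13]. The additional difficulty is that a CLT chooses its own design.

## III. Faithfulness of Optimal Transcoders

Define the *shortcut score* of an inner state $s$ by

$$
\psi_s=\sum_t\pi_t+
\begin{cases}
\Big\|\sum_t\pi_t\,\dfrac{v_t}{\|v_t\|}\Big\| & \text{(linear)},\\[2mm]
\max_t\pi_t & \text{(saturating)},
\end{cases} \tag{5}
$$

where $t$ ranges over the live children of $s$. The score is zero if there are none.

To measure faithfulness, split $\hat y^\ell=O^\ell+Q^\ell$, where

$$
O^\ell=\sum_{\ell_i=\ell}a_id_i^\ell,\qquad Q^\ell=\sum_{\ell_i<\ell}a_id_i^\ell .
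$$

Thus $Q^\ell$ is the part written in advance by earlier layers. Let $|z|_\rho=\min\{1,\rho(\|z\|)\}$. Let $\gamma_i\in[0,1]$ be the maximum of zero and the inner products $\langle d_i^{\ell_i},U_sv_s/\|v_s\|\rangle$ over visited live states $s$ at layer $\ell_i$. We use three errors:

$$
\begin{aligned}
\mathcal E_{\rm write}&=\mathbb E\sum_{s\text{ halted}}f_s\,|U_s^TQ^{\ell(s)}|_\rho,\\
\mathcal E_{\rm miss}&=\mathbb E\sum_{s\text{ live}}f_s\,|v_s-U_s^TO^{\ell(s)}|_\rho,\\
\mathcal E_{\rm feat}&=\mathbb E\sum_ia_i(1-\gamma_i).
\end{aligned}
$$

The first measures advance writes for steps that never occur. The second measures true steps that are not reproduced at their own layer. The third measures activation on features whose decoders match no active true feature.

**Theorem 1.** *Let $\sigma,\nu>0$. Put $\tau=0$ in the linear case and $\tau=8e^{-\kappa\nu}$ in the saturating case. Assume:*

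1. **Scaling:** *$K\ge1$, $\sum_cU_cU_c^T\preceq\Lambda I$, and*
$$\delta:=\sqrt\lambda+(Mp^2\Lambda^2)^{1/6}\le 1/2 .$$
2. **No Look-Ahead:** *$x^\ell$ is a function of $\{f_s:\ell(s)\le\ell\}$ and of a variable $\omega$ that is independent of the circuits.*
3. **Readability:** *Each $f_s$ is an allowed encoder at layer $\ell(s)$, and each layer has at least as many features as states.*
4. **Separation:** *Live outputs satisfy $\nu\le\|v_s\|\le1$, and the outputs of siblings are at least $\nu$ apart.*
5. **Shortcut Score:** *Every inner state has $\psi_s\le1+\eta-\tau-\sigma$.*

*Then $J^*\le\inf J+C\delta K$. Moreover, every CLT with $J(\theta)\le\inf J+\delta K$ satisfies*

$$
\mathcal E_{\rm write}+\mathcal E_{\rm miss}+\mathcal E_{\rm feat}\le C\delta K .
$$

*Proof:* See Appendix A.

Throughout, $C$ denotes constants that depend only on $L$, $k$, $\rho$, $B$ and $\sigma$. We call $\theta$ *near-optimal* if $J(\theta)\le\inf J+\delta K$. Since $\rho(\nu)K\le J^*\le LK$, the theorem gives relative error $O(\delta)$ for fixed $\nu$.

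Assumption 1 permits many circuits to be on at once. With orthogonal circuits, equal probabilities and $M=O(N)$, we have $\delta\to0$ whenever $\lambda\to0$ and $K=o(\sqrt N)$. The outputs may also be in superposition: if $\Lambda=O(N/D)$, the requirement becomes $NK^2=o(D^2)$. Assumption 2 says that a step's outcome is unavailable before its layer, as when attention supplies the deciding information there. Assumption 3 requires at most twice as many features as the true transcoder has. Assumption 4 keeps distinct outcomes distinguishable.

Assumption 5 is the decisive condition. An active feature can append a forecast of the next output to its decoder. The forecast reduces the work of later features when it is right, and must be cancelled when it is wrong. The score compares these two effects. The next theorem shows that its threshold cannot be improved.

**Theorem 2.** *Suppose Assumptions 1–4 hold and $h_s\ge h>0$ for every inner state. Suppose the inner states with $\psi_s\ge1+\eta+\tau+\sigma$ satisfy $\sum_sP_s\ge\alpha K$. Put $c_0=\sigma^2\rho(\nu)/8$. Then*

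$$\inf J\le J^*-c_0\alpha K,$$

*and every near-optimal CLT satisfies*

$$\mathcal E_{\rm write}\ge h\,(c_0\alpha-C\delta)K .$$

*Proof:* See Appendix B.

The false writes persist as reconstruction becomes exact. Better optimization cannot remove them, since every near-optimal solution has them. They can be removed by increasing $\eta$.

**Corollary 1.** *Theorem 1 remains true, for either penalty and every $\kappa>0$, if Assumption 5 is replaced by $\eta+2h_s-1\ge\sigma$ for all inner $s$. In particular, $\eta=1$ gives recovery whenever the halting probabilities are bounded away from zero.*

*Proof:* See Appendix C.

## IV. Sparsity and Circuit Recovery

We next consider what the sparsity of a CLT reveals about the network.

### A. Gains over the True Transcoder

Transcoders are commonly compared by their sparsity at a given reconstruction error. When no step is certain, any substantial gain over the true transcoder requires false writes.

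**Corollary 2.** *Suppose Assumptions 1–4 hold and $h_s\ge h>0$ for all inner $s$. Every CLT with $J(\theta)\le(L+1)K$, optimal or not, satisfies*

$$\mathcal E_{\rm write}\ge h\,\big(J^*-\mathrm{Pen}(\theta)-C\delta K\big).$$

*Proof:* See Appendix B.

### B. The Optimum under the Saturating Penalty

Consider a forecaster that guesses the most likely child of each inner state, including the halted child. Let $\pi_s^{\max}$ be that child's probability. Counting the start of each circuit as one mistake, the expected number of mistakes is

$$J_{\rm mis}=K+\sum_{s\text{ inner}}P_s(1-\pi_s^{\max}).$$

**Corollary 3.** *Under Assumptions 1–4, with the saturating penalty and $\eta=0$,*

$$(1-\tau)J_{\rm mis}-C\delta K\le\inf J\le J_{\rm mis}\le\sum_cp_c(1+H_c),$$

*where $H_c$ is the entropy, in nats, of the path of circuit $c$ given that it is on.*

*Proof:* See Appendix C.

The CLT that gives the upper bound writes a circuit's entire predicted future as soon as the circuit starts. Later features fire only to correct that prediction. This is the principle of predictive coding [14] and of mistake-driven learning [15]. Steps that occur as predicted have no feature at all.

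### C. Limits in Realistic Networks

Our results concern the population objective and do not describe training dynamics. Independence of circuits, finite state sets and exact readability are idealizations, and the constants are not optimized. For the saturating penalty, Theorems 1 and 2 leave scores within $\tau$ of $1+\eta$ undecided. This window is narrow only when $\kappa\nu$ is large.

Choosing $\eta=1$ also gives up the reward for merging steps that always occur together. No penalty can keep this reward and always favor the true circuit. Suppose $\varphi(v,v')<\varphi(v,0)+\varphi(0,v')$. Then, for $\pi<1$ close enough to one,

$$\varphi(v,v')+(1-\pi)\varphi(0,-v')<\varphi(v,0)+\pi\varphi(0,v').$$

Writing an uncertain step in advance, and cancelling it when necessary, is therefore cheaper than the true circuit. The parameter $\eta$ sets how likely a step must be for this to happen.

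## V. Example Circuits

We first realize the model in a network. Give all live states orthonormal outputs $U_sv_s$, and reserve a separate coordinate $g_t$ of the residual stream for each state $t$. For a root, attention supplies $g_t=f_t$ just before its layer, and a neuron copies it. For each inner state $s$, attention supplies an independent one-hot choice among its children just before their layer. Live child $t$ is computed by the neuron

$$
f_t=\mathrm{ReLU}\big(\langle U_sv_s,x^{\ell(t)}\rangle+g_t-1\big), \tag{6}
$$

which adds $f_tU_tv_t$ to the stream.

The network has no neuron for a halted child, but an encoder can compute its indicator by the same formula. The choices supplied for unvisited states play the role of $\omega$. With enough features, Assumptions 2–4 hold, and $\nu=\Lambda=1$.

Table I gives the scores of three types of step, each of which continues with total probability $\pi$.

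**Table I. Shortcut scores. The threshold is $1+\eta$.**

| Live children | Linear | Saturating |
|---|---|---|
| One | $2\pi$ | $2\pi$ |
| $n$ orthogonal, equally likely | $\pi(1+1/\sqrt n)$ | $\pi(1+1/n)$ |
| Two opposite, equally likely | $\pi$ | $3\pi/2$ |

Consider a two-step chain with the linear penalty and $\eta=0$. Writing a fraction $r\in[0,1]$ of the second output in advance costs

$$\sqrt{1+r^2}+\pi(1-r)+(1-\pi)r .$$

The best fraction is zero for $\pi\le1/2$. It then increases, and reaches one at $\pi=(1+1/\sqrt2)/2\approx0.854$. From that point the true second feature is replaced by one that fires when the second step fails to occur.

Now consider a chain of $L$ steps with $\pi>1/2$ and the saturating penalty. When it is on, the network activates $(1-\pi^L)/(1-\pi)$ features on average. The CLT of Corollary 3 activates at most two. One writes the whole chain, and the other cancels the remainder when the chain halts.

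With the encoders (6), this CLT predicts interventions incorrectly. Take an input that reaches step $j$, and erase that step's output from the stream. In the network, the probability of step $j+1$ falls from $\pi$ to zero. In the CLT, the erasure disables the cancelling feature, so the probability rises from $\pi$ to one. A transcoder with no reconstruction error thus reports an excitatory connection as inhibitory.

## VI. Conclusion

In the sparse circuit model, the CLT objective recovers the network's circuits when the shortcut scores are below $1+\eta$. Above this threshold it favors forecasts and corrections that the network does not compute. With the usual choice $\eta=0$, this affects chains whose steps are more likely than not to follow one another. Penalizing target layers separately restores recovery, at the cost of the reward for merging features across layers.

## Appendix A: Proof of Faithfulness

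We analyze one circuit first, and then show that a CLT gains little by sharing features between circuits.

The function $\rho$ is increasing and concave, with $\rho(0)=0$ and $\rho(1)\le1$. Hence $\varphi$ and $|\cdot|_\rho$ are subadditive, and $\varphi$ is nondecreasing in each block norm. Also

$$
\rho(\|z\|)\le\varphi(z)\le C\|z\|,\qquad a_i\le C\rho(a_i). \tag{7}
$$

We apply $\varphi$ to vectors with any number of blocks up to $L$. For $a,b\ge0$, the addition formula for $\tanh$ gives

$$
\tanh(a+b)-\tanh a\le(1-\tanh^2a)\tanh b\le4e^{-2a}\tanh b . \tag{8}
$$

Let $A$ be the set of circuits that are on. For $c\in A$, let $Y_c\in(\mathbb R^k)^{m_c}$ list the outputs along its path, padded with zeros. Define

$$T_cz=(U_c^Tz^{\ell_{c,1}},\dots,U_c^Tz^{\ell_{c,m_c}}).$$

Then $T_cT_c^T=I$, $\ \sum_c\|T_cz\|^2\le\Lambda\|z\|^2$, and $Y=\sum_{c\in A}T_c^TY_c$.

### Plans for a Single Circuit

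A *plan* for circuit $c$ assigns to each state $s$ of depth $j$ a vector $\Delta_s\in(\mathbb R^k)^{m_c}$ whose blocks before $j$ vanish. Along every root-to-leaf path, these vectors must sum to $Y_c$. Its cost is

$$\Phi(\Delta)=\sum_sw_s\varphi(\Delta_s),\qquad w_s=P_s/p_c .$$

The true plan places $v_s$ in block $j$ and zero elsewhere. Call its cost $\Phi_c^*$, so that $\Phi_c^*\le L$ and $J^*=\sum_cp_c\Phi_c^*$.

Project each block of every partial sum $\sum_{r\preceq s}\Delta_r$ onto the unit ball, where $r\preceq s$ ranges over $s$ and its ancestors. The successive differences form a plan with no larger block norms. Thus the least cost $\Phi_c^0$ is attained by a plan with $\|\Delta_s\|\le2\sqrt L$.

By Assumption 3, plans satisfying this bound can be implemented by features that write $f_sT_c^T\Delta_s$. The resulting CLT reconstructs $Y$ exactly and has objective $\sum_cp_c\Phi(\Delta^{(c)})$, where $\Delta^{(c)}$ is the plan for circuit $c$.

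For an inner state $s$ of depth $j$, define its *forecast* $q_s=\sum_{r\preceq s}\Delta_r^{j+1}$. Put

$$
b_s(q)=(\eta+h_s)\rho(\|q\|)-\sum_t\pi_t\big[\rho(\|v_t\|)-\rho(\|v_t-q\|)\big]. \tag{9}
$$

**Lemma 1.** *Every plan satisfies $\Phi(\Delta)\ge\Phi_c^*+\sum_{s\text{ inner}}w_sb_s(q_s)$.*

*Proof:* For a state of depth $j$,

$$\varphi(\Delta_s)\ge\rho(\|\Delta_s^j\|)+\eta\sum_{j'>j}\rho(\|\Delta_s^{j'}\|).$$

The path constraint forces $\Delta_t^1=v_t$ at a root. It also forces $\Delta_t^{j+1}=v_t-q_s$ at each child $t$, live or halted, of an inner state $s$ of depth $j$. Subadditivity gives $\rho(\|q_s\|)\le\sum_{r\preceq s}\rho(\|\Delta_r^{j+1}\|)$, and different inner states on a path use different blocks. Sum along the path and take expectations. ∎

**Lemma 2.** *For every inner $s$ and every $q$, we have $b_s(q)\ge-|q|_\rho$ and*

$$b_s(q)\ge\max\{1+\eta-\tau-\psi_s,\ \eta+2h_s-1\}\,\rho(\|q\|).$$

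*Proof:* Each bracket in (9) is at most $\min\{1,\rho(\|q\|)\}$. This gives the first claim and the bound with $\eta+2h_s-1$.

In the linear case, each bracket is at most $\langle v_t/\|v_t\|,q\rangle$. The sum is therefore at most $\big\|\sum_t\pi_tv_t/\|v_t\|\big\|\,\|q\|$.

In the saturating case, at most one child has $\|v_t-q\|<\nu/2$. For every other child, (8) bounds the bracket by $4e^{-\kappa\nu}\rho(\|q\|)$. The sum is therefore at most $(\max_t\pi_t+\tau)\rho(\|q\|)$.

Substitute $h_s=1-\sum_t\pi_t$ in both cases. ∎

### Limiting Overlap Between Circuits

Fix a CLT and put $\varepsilon=(Mp^2\Lambda^2)^{1/6}$. Let $G$ be the event that

$$
\sum_{c\in A}\|T_cd_i\|-\max_{c\in A}\|T_cd_i\|\le\varepsilon\quad\text{for all }i, \tag{10}
$$

$$
\sum_{c'\in A\setminus\{c\}}\|T_cT_{c'}^T\|\le k\varepsilon\quad\text{for all }c\in A . \tag{11}
$$

An empty maximum is zero. The event $G$ depends only on $A$, and not on the paths.

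**Lemma 3.** $\mathbb E[\,|A|\,\mathbf 1_{G^c}]\le C\varepsilon K$.

*Proof:* Take weights $\beta_c\ge0$ with $\sum_c\beta_c^2\le\Lambda$, and let $S=\sum_{c\in A}\beta_c$. Since $M\ge N$, $\Lambda\ge1$ and $\varepsilon\le1/2$,

$$
\mathbb ES\le p\sqrt{N\Lambda}\le\varepsilon^3\le\varepsilon/4,\qquad \mathrm{Var}\,S\le p\Lambda . \tag{12}
$$

Chebyshev's inequality gives $\mathbb P(S>\varepsilon/2)\le16p\Lambda/\varepsilon^2$.

We use the stopping argument of Hoffmann-Jørgensen [16]. Reveal the circuits in order until the running sum first exceeds $\varepsilon/2$. At that time it is at most $\varepsilon/2+\max_{c\in A}\beta_c$. If $S-\max_{c\in A}\beta_c>\varepsilon$, the remaining terms must also sum to more than $\varepsilon/2$. By independence,

$$\mathbb P\Big(S-\max_{c\in A}\beta_c>\varepsilon\Big)\le\mathbb P(S>\varepsilon/2)^2\le256p^2\Lambda^2/\varepsilon^4 .$$

Apply this to the $M$ weight vectors $(\|T_cd_i\|)_c$, which controls (10). Apply it also to the $Nk$ vectors $(\|U_{c'}^Tu\|)_{c'}$, where $u$ is a column of some $U_c$. When $c\in A$, the largest of these weights is one and occurs at $c'=c$. Since $\|T_cT_{c'}^T\|\le\sum_u\|U_{c'}^Tu\|$, with $u$ ranging over the columns of $U_c$, this controls (11).

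A union bound gives $\mathbb P(G^c)\le256(k+1)\varepsilon^2$. The claim follows from Cauchy–Schwarz and $\mathbb E|A|^2\le K^2+K\le2K^2$. ∎

### From Transcoders to Plans

For $c\in A$, put $e_c=Y_c-T_c\hat Y$. For an inner state $s$ whose children lie at layer $\ell'$, put

$$R_s=\mathbb E\big[\mathbf 1_Gf_s\,|U_s^TQ^{\ell'}|_\rho\big].$$

**Lemma 4.** *Suppose Assumptions 1–4 hold and $J(\theta)\le(L+1)K$. Then*

$$
\mathbb E\sum_ia_i\le CK,\qquad\mathbb E\Big[\mathbf 1_G\sum_{c\in A}\|e_c\|\Big]\le C\delta K, \tag{13}
$$

$$
\mathrm{Pen}(\theta)\ge\sum_cp_c\Phi_c^0-C\delta K, \tag{14}
$$

$$
\sum_sh_sR_s\le\mathcal E_{\rm write}\le\sum_sh_sR_s+C\delta K . \tag{15}
$$

*If $\mu\in\mathbb R$ satisfies $b_s(q)\ge\mu|q|_\rho$ for all inner $s$ and all $q$, then also*

$$
\mathrm{Pen}(\theta)\ge J^*+\mu\sum_sR_s-C\delta K . \tag{16}
$$

*Proof:* The first bound in (13) follows from (7). For the second, write

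$$e_c=T_c(Y-\hat Y)-\sum_{c'\in A\setminus\{c\}}T_cT_{c'}^TY_{c'} .$$

On $G$, the block matrix $(T_cT_{c'}^T)_{c,c'\in A}$ has norm at most $1+k\varepsilon$ by (11). Hence

$$\sum_{c\in A}\|e_c\|\le\sqrt{(1+k)|A|}\,\|Y-\hat Y\|+k\varepsilon\sqrt L\,|A| .$$

Now use Cauchy–Schwarz and $\mathbb E\|Y-\hat Y\|^2\le\lambda(L+1)K$.

Next we extract a plan for each $c\in A$. Condition on $A$, on $\omega$, and on the paths of all other circuits. This determines $G$ and leaves the law of the path of $c$ unchanged.

Partition the layers into consecutive intervals $I_1,\dots,I_{m_c}$, where $I_1$ starts at layer 1 and $I_j$ starts at $\ell_{c,j}$ for $j\ge2$. Define

$$Z_j=\sum_{\ell_i\in I_j}a_iT_cd_i+[e_c]_j,$$

where $[e_c]_j$ keeps block $j$ of $e_c$ and sets the others to zero. The blocks of $Z_j$ before $j$ vanish. By Assumption 2, $Z_j$ is determined by the state of $c$ at depth $j$, or by its halted state if it stopped earlier.

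Set $\Delta_s^{(c)}=Z_j$ for a live state of depth $j$, and $\Delta_s^{(c)}=\sum_{j'\ge j}Z_{j'}$ for a halted one. Since $\sum_jZ_j=T_c\hat Y+e_c=Y_c$, this is a plan. At an inner state of depth $j$, its forecast is

$$
q_s=U_c^TQ^{\ell_{c,j+1}}. \tag{17}
$$

By subadditivity, its cost along the realized path is at most $\sum_i\varphi(a_iT_cd_i)+C\|e_c\|$.

Fix a feature $i$. The circuit in $A$ that maximizes $\|T_cd_i\|$ has $\varphi(a_iT_cd_i)\le\varphi(a_id_i)$. On $G$, the other circuits contribute at most $C\varepsilon a_i$ in total, by (7) and (10). Summing and applying (13) gives

$$
\mathbb E\Big[\mathbf 1_G\sum_{c\in A}\Phi(\Delta^{(c)})\Big]\le\mathrm{Pen}(\theta)+C\delta K . \tag{18}
$$

Each plan costs at least $\Phi_c^0$, and $\Phi_c^0\le L$. Thus (18) and Lemma 3 give (14).

By (17), $R_s=\mathbb E[\mathbf 1_G\mathbf 1_{c\in A}\,w_s|q_s|_\rho]$. Applying Lemma 1 in (18), and then Lemma 3, gives (16).

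Finally, the halted child of $s$ has conditional probability $w_sh_s$. Its contribution to $\mathcal E_{\rm write}$ on $G$ is therefore $h_sR_s$. The total contribution on $G^c$ is at most $\mathbb E[|A|\mathbf 1_{G^c}]$. This proves (15). ∎

### Limiting False Writes and Missed Steps

Under Assumption 5, Lemma 2 permits $\mu=\sigma$ in (16). Since $\inf J\le J^*\le LK$, it follows that $\inf J\ge J^*-C\delta K$.

Now let $\theta$ be near-optimal. Then $\mathrm{Pen}(\theta)\le J(\theta)\le J^*+\delta K$, so (16) gives $\sum_sR_s\le C\delta K$. By (15), $\mathcal E_{\rm write}\le C\delta K$.

We must also bound writes made before a circuit starts. If $\ell_i<\ell_{c,1}$, then $a_i$ is independent of the event $c\in A$ by Assumption 2. Hence (12) and (13) give

$$
\mathbb E\sum_{c\in A}\|U_c^TQ^{\ell_{c,1}}\|\le\sum_i\mathbb Ea_i\sum_cp_c\|T_cd_i\|\le C\varepsilon^3K. \tag{19}
$$

For a visited live state $s$ of depth $j$ in circuit $c$,

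$$v_s-U_s^TO^{\ell(s)}=U_s^TQ^{\ell(s)}+e_c^j .$$

Use (19) for roots, the bound on $\sum_sR_s$ for other states, and (13) for $e_c$. This yields

$$\mathbb E\Big[\mathbf 1_G\sum_{s\text{ live}}f_s|v_s-U_s^TO^{\ell(s)}|_\rho\Big]\le C\delta K .$$

On $G^c$ the sum is at most $L|A|$. Lemma 3 then gives $\mathcal E_{\rm miss}\le C\delta K$.

### Limiting False Features

For a visited live state $s$, put $u_s=U_sv_s/\|v_s\|$. Taking the component along $v_s$ gives

$$\|v_s\|\le\|v_s-U_s^TO^{\ell(s)}\|+\sum_{\ell_i=\ell(s)}a_i\langle u_s,d_i^{\ell_i}\rangle_+ .$$

Since $\rho$ is subadditive and $\rho(\|v_s\|)\le1$,

$$\rho(\|v_s\|)\le|v_s-U_s^TO^{\ell(s)}|_\rho+\sum_{\ell_i=\ell(s)}\rho\big(a_i\langle u_s,d_i^{\ell_i}\rangle_+\big).$$

Sum over the visited live states on $G$. Each circuit visits at most one state at layer $\ell_i$. The circuit that maximizes $\|T_cd_i\|$ contributes at most $\rho(a_i\gamma_i)$ for feature $i$. By (10), the others contribute at most $C\varepsilon a_i$. Lemma 3, (13) and the bound on $\mathcal E_{\rm miss}$ now give

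$$J^*\le\mathbb E\sum_i\rho(a_i\gamma_i)+C\delta K .$$

On the other hand, $\mathbb E\sum_i\rho(a_i)\le\mathrm{Pen}(\theta)\le J^*+\delta K$. The derivative of $\rho$ is bounded below on the allowed range of activations, so

$$\mathcal E_{\rm feat}\le C\,\mathbb E\sum_i\big[\rho(a_i)-\rho(a_i\gamma_i)\big]\le C\delta K .$$

This completes the proof of Theorem 1. ∎

## Appendix B: Proof of Necessity

We first prove Corollary 2. Lemma 2 always permits $\mu=-1$ in (16), so

$$\sum_sR_s\ge J^*-\mathrm{Pen}(\theta)-C\delta K .$$

Combining this with (15) and $h_s\ge h$ proves the corollary.

For Theorem 2, let $s$ be an inner state of depth $j$ with $\psi_s\ge1+\eta+\tau+\sigma$. Since $\psi_s\le2$, we have $\sigma\le1$. Modify the true plan by adding a vector $q$ to block $j+1$ at $s$, and subtracting it from that block at every child. The result is a plan. Its cost changes by $w_sX$, where

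$$X=(1-\eta)\Big[\rho\Big(\sqrt{\|v_s\|^2+\|q\|^2}\Big)-\rho(\|v_s\|)\Big]+b_s(q).$$

In the linear case, take $q$ of length $r=\sigma\nu/2$ in the direction of $\sum_t\pi_tv_t/\|v_t\|$. This vector is nonzero because $\psi_s>1$. Concavity of the square root gives

$$\sqrt{\|v_s\|^2+r^2}-\|v_s\|\le\frac{r^2}{2\nu},\qquad\|v_t-q\|-\|v_t\|\le-\frac{\langle v_t,q\rangle}{\|v_t\|}+\frac{r^2}{2\nu}.$$

Hence

$$X\le(1+\eta-\psi_s)r+r^2/\nu\le-\sigma^2\nu/4 .$$

In the saturating case, let $q$ be the output of a most likely live child. That child's cost falls by $\rho(\|q\|)$. By (8), the bracket in $X$ is at most $4e^{-2\kappa\nu}\rho(\|q\|)$. The increase at any other live child satisfies the same bound. Hence

$$X\le\big(\tau+\eta+h_s-\max_t\pi_t\big)\rho(\|q\|)\le-\sigma\rho(\nu).$$

In both cases $X\le-2c_0$, and every modified vector has norm at most two.

Modifications at states whose depths have the same parity affect disjoint sets of states. One parity carries at least half of $\sum_sP_s$ over the states that exceed the threshold. Making all modifications of that parity and implementing the plans gives $\inf J\le J^*-c_0\alpha K$.

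A near-optimal CLT therefore has $J^*-\mathrm{Pen}(\theta)\ge(c_0\alpha-\delta)K$. Corollary 2 completes the proof. ∎

## Appendix C: Proofs of Corollaries 1 and 3

Appendix A uses Assumption 5 only to obtain $b_s(q)\ge\sigma|q|_\rho$. By Lemma 2, the hypothesis of Corollary 1 gives the same inequality. This proves Corollary 1.

For Corollary 3, the outputs of the children of an inner state, including the halted child, are at least $\nu$ apart. A forecast is at distance less than $\nu/2$ from at most one of them. Every other child costs at least $\rho(\nu/2)\ge1-\tau$, and so does every root. Therefore

$$\Phi_c^0\ge(1-\tau)\Big(1+\sum_{s\text{ inner}}w_s(1-\pi_s^{\max})\Big),$$

and (14) gives the lower bound.

For the upper bound, fix a most likely child of every inner state. Let $F_s$ be the output sequence of the path that reaches $s$ and then follows these choices. Set $\Delta_s=F_s$ at a root, and $\Delta_t=F_t-F_s$ at a child $t$ of $s$. This is a plan with $\|\Delta_s\|\le2\sqrt L$. It vanishes at each chosen child and costs at most one at every other state. Thus $\inf J\le J_{\rm mis}$.

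Finally, $1-\pi_s^{\max}\le-\log\pi_s^{\max}$, which is at most the entropy of the transition from $s$. The chain rule gives $\sum_sw_s(1-\pi_s^{\max})\le H_c$. ∎
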